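# The Price of Non-Convexity for SDCA and Other Non-Accelerated Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-free SDCA minimizes a strongly convex average of $n$ smooth losses with $\tilde O(n+\kappa)$ gradient evaluations if the losses are convex, and with $\tilde O(n+\kappa^2)$ otherwise. Shalev-Shwartz (2016) asked whether a worse dependence on the condition number $\kappa$ is unavoidable without acceleration. We prove that for $\kappa\ge6\sqrt n$, every SGD method with prescribed short steps needs $\Omega(\sqrt n\,\kappa\log(1/\epsilon))$ evaluations, however its unbiased gradient estimates are built. SDCA itself needs $\Omega(\kappa^2)$ iterations, even with adaptive step sizes and sampling. With a larger regularization parameter, it attains the optimal $\sqrt n\,\kappa$.

## 1 Introduction

Our subject is the minimization of a $\lambda$-strongly convex function of the form
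$$F(w)=\frac1n\sum_{i=1}^n f_i(w),$$
where each $f_i$ is $L$-smooth but possibly non-convex. Write $\kappa=L/\lambda$. Shalev-Shwartz (2016) analyzed a dual-free variant of Stochastic Dual Coordinate Ascent (SDCA) for this problem, viewing it as Stochastic Gradient Descent (SGD) with a particular unbiased gradient estimate. He obtained the bound $\tilde O(n+\kappa)$ for convex losses and $\tilde O(n+\kappa^2)$ for non-convex ones. An outer acceleration loop reduces the latter to $\tilde O(n+n^{3/4}\sqrt\kappa)$. He left open whether the deterioration of the non-accelerated bound is necessary.

For large $\kappa$, a lower bound that applies to all algorithms cannot answer this question, since the accelerated rate is already $\tilde O(\kappa)$ when $\kappa\ge n^{3/2}$. Nor is it enough to study the expected iterate, which for SGD on a quadratic is the iterate of gradient descent. It is therefore conceivable that a better gradient estimate, using more memory or cleverer sampling, restores the convex rate.

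We show that no such estimate exists. Suppose that each $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$. We prove that every non-accelerated SGD method, in the sense of Section 2.1, needs
$$\Omega\left(\frac{L+\sqrt{nL\ell}}{\lambda}\,\log\frac1\epsilon\right)$$
evaluations to reach expected relative error $\epsilon$, whenever the fraction exceeds a constant multiple of $n$. For $\ell=L$ this is $\Omega(\sqrt n\,\kappa\log(1/\epsilon))$, so non-convexity costs a factor of $\sqrt n$. The main tool is a lower bound on the second moment of any unbiased estimate of a matrix polynomial applied to a vector.

We then turn to SDCA itself. Its $\kappa^2$ term cannot be removed by any rule for choosing step sizes and sampling probabilities. However, if its regularization parameter is raised from $\lambda$ to $\max\{\lambda,\sqrt{L\ell/n}\}$, the same update matches the general lower bound.

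**Related work:** The upper bound $\tilde O(n+\sqrt n\,\kappa)$ was proved for SVRG by Allen-Zhu (2018). Separate upper and lower curvature parameters appear in Allen-Zhu & Yuan (2016), and Condat & Richtárik (2025) obtain $\tilde O(n+(L+\sqrt{nL\ell})/\lambda)$ for PAGE. Thus the rate in our upper bound is known for other algorithms. Our contributions are the lower bounds and the fact that SDCA attains this rate.

For strongly convex $F$, Zhou & Gu (2019) and Han et al. (2024) prove lower bounds of order $n^{3/4}\sqrt\kappa$, under average smoothness and a linear span assumption. Bai et al. (2024) and Peng et al. (2026) prove bounds of order $\sqrt n\,\kappa$ when strong convexity is relaxed to the Polyak–Łojasiewicz condition. For $\kappa\gg\sqrt n$ these cannot carry over to strongly convex $F$, since they also apply to accelerated methods.

Describing the expected iterate by a polynomial is the approach of Arjevani et al. (2015), who also show that the rate of SDCA for convex losses is tight, and of Arjevani & Shamir (2016). Arjevani (2017) uses it to prove an $\tilde\Omega(n+\kappa)$ bound for oblivious methods that do not know $\lambda$. Our new step is to relate this polynomial to the variance. We hide directions by random rotations, as in Woodworth & Srebro (2016), and use the conditional rotation invariance familiar from matrix-vector lower bounds (Braverman et al., 2020). Decoupling the parameter of an SDCA-like update from $\lambda$ is an idea used in Finito and MISO (Defazio et al., 2014; Qian et al., 2019).

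## 2 Limits of SGD without Acceleration

Section 2.1 gives the general lower bound and Section 2.2 gives the inequality behind it. Sections 2.3 and 2.4 concern SDCA.

A function is $L$-smooth if its gradient is $L$-Lipschitz. We call $f$ *$(L,\ell)$-smooth* if, in addition, $f+\frac\ell2\|\cdot\|^2$ is convex. Every $L$-smooth function is $(L,L)$-smooth, so we assume $0\le\ell\le L$. An *evaluation* returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$. We denote the minimizer of $F$ by $w^*$ and set
$$\Delta(w)=F(w)-F(w^*),\qquad M=\max\{L,\sqrt{nL\ell}\},\qquad \theta=\frac{M}{6n}.$$

### 2.1 A lower bound for all unbiased estimates

A *plan* consists of a number of iterations $N$, a budget $T$, and coefficients
$$\omega_{t,s}\ge0,\qquad \sum_{s<t}\omega_{t,s}=1,\qquad 0\le\eta_{t,s}\le\frac{3n}{M}\qquad(0\le s<t\le N).$$
It may depend on $n,L,\ell,\lambda$ and the target accuracy, but not on the dimension or the particular losses.

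A *non-accelerated SGD method* with this plan is a randomized algorithm that receives $w^{(0)}$, makes at most $T$ evaluations, and outputs $w^{(N)}$, where
$$w^{(t)}=\sum_{s<t}\omega_{t,s}\big(w^{(s)}-\eta_{t,s}\,g^{(s)}\big).\tag{1}$$
Each vector $g^{(s)}$ that is used must be integrable and satisfy, on every problem,
$$\mathbb E\big[g^{(s)}-\nabla F(w^{(s)})\big]=0.\tag{2}$$

Nothing else is assumed about $g^{(s)}$. The method may choose indices adaptively, evaluate at points other than its iterates, and use unlimited memory and computation. There is no span assumption.

With prescribed steps in the stated range, the class contains dual-free SDCA, SVRG, SAGA and Finito/MISO, including their mini-batch and importance sampling versions. It contains SARAH, because the expectation in (2) is unconditional. The weights $\omega_{t,s}$ allow averaged outputs and restarts from averages. The class does not contain SAG, which violates (2).

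**Theorem 1.** *Let $0<\lambda\le M/(6n)$. For every non-accelerated SGD method with budget $T$, there are $(L,\ell)$-smooth quadratics $f_1,\dots,f_n$ with a $\lambda$-strongly convex average, and a point $w^{(0)}\ne w^*$, such that*
$$\mathbb E[\Delta(w^{(N)})]\ \ge\ \frac1{12}\exp\left(-\frac{192\,\lambda T}{M}\right)\Delta(w^{(0)}).$$
*Hence a guarantee of $\mathbb E[\Delta(w^{(N)})]\le\epsilon\,\Delta(w^{(0)})$ requires*
$$T\ \ge\ \frac{\max\{L,\sqrt{nL\ell}\}}{192\,\lambda}\,\log\frac1{12\epsilon}.$$

The plan may also be drawn in advance at random from a finite set, provided (2) holds conditionally on it. The theorem then holds with $T$ replaced by its mean. This covers loopless SVRG, and PAGE started from a full gradient.

For $\ell=0$, the theorem shows that the term $L/\lambda$ in Theorems 1 and 2 of Shalev-Shwartz (2016) is optimal in this class. For $\ell=L$, it gives $\Omega(\sqrt n\,\kappa\log(1/\epsilon))$ whenever $\kappa\ge6\sqrt n$.

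Neither restriction on the coefficients can be dropped. Negative weights allow Nesterov's extrapolation, and unbounded steps allow gradient descent to reach a sublinear dependence on $\kappa$ (Altschuler & Parrilo, 2023). Our limit $3n/M$ is at least $3\sqrt n/L$, well above the usual $1/L$.

### 2.2 The variance of an unbiased estimate

On a quadratic with Hessian $\bar H$ and minimizer $0$, conditions (1) and (2) make $w^{(N)}$ an unbiased estimate of $p(\bar H)w^{(0)}$ for a fixed polynomial $p$. The next theorem bounds the second moment of any such estimate in terms of the value of $p$ at a negative point, outside the spectrum.

**Theorem 2.** *For all integers $D,T\ge0$ there are a unit vector $x_0$ and a distribution over tuples $H=(H_1,\dots,H_n)$ of symmetric matrices with the following properties.*

1. *Every tuple satisfies $-\ell I\preceq H_i\preceq LI$. Its average $\bar H$ satisfies $\theta I\preceq\bar H\preceq5\theta I$ and $x_0^\top\bar Hx_0=3\theta$.*
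2. *Let $p$ be a real polynomial of degree at most $D$. Suppose a randomized algorithm computes at most $T$ adaptively chosen products $H_ix$ and outputs $X$ with $\mathbb E[X\mid H]=p(\bar H)x_0$. Then*
$$\mathbb E\|X\|^2\ \ge\ \tfrac12\,e^{-16T/n}\,p(-\theta)^2.$$

A gradient step multiplies $p(\lambda)$ by $1-\eta\lambda$ and $p(-\theta)$ by $1+\eta\theta$. Progress in a direction of curvature $\lambda$ therefore forces the second moment in other directions to grow, and only further evaluations can offset this growth. Theorem 1 follows by comparing the two rates.

### 2.3 SDCA needs the squared condition number

The following is Algorithm 1 of Shalev-Shwartz (2016), with its regularization weight written as a free parameter $\mu$. The choice made in that paper is $\mu=\lambda$.

> **Algorithm 1: Dual-Free SDCA with parameter $\mu$**
>
> **Define:** $\phi_i(w)=f_i(w)-\frac\mu2\|w\|^2$
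>
> **Initialize:** $w^{(0)}$ and $\alpha_1^{(0)},\dots,\alpha_n^{(0)}$ with $\frac1n\sum_i\alpha_i^{(0)}=\mu w^{(0)}$
>
> **Repeat**, with a step size $\eta\ge0$ and a positive probability vector $q$:
>
> - Draw $i\sim q$ and let $v_i=\nabla\phi_i(w)+\alpha_i$
> - Set $\alpha_i\leftarrow\alpha_i-\frac{\eta\mu}{q_i}v_i$ and $w\leftarrow w-\frac{\eta}{nq_i}v_i$

The update preserves $\frac1n\sum_i\alpha_i=\mu w$. Hence $\frac1n\sum_iv_i=\nabla F(w)$, and the step is unbiased for every $\mu$ and $q$.

In the next theorem, $\eta$ and $q$ may be chosen anew before each draw, using the entire history and full knowledge of the problem. There is no upper limit on $\eta$.

**Theorem 3.** *Let $n$ be even and $\kappa=L/\lambda\ge8$. On $\mathbb R$, let $\phi_i(w)=(-1)^iLw^2/2$, so that $F(w)=\lambda w^2/2$. Run Algorithm 1 with $\mu=\lambda$ and any adaptive rule for $\eta$ and $q$.*

*(a) If $\alpha_i^{(0)}=\lambda w^{(0)}$ for all $i$, then for every $t\le\kappa^2/32-1$,*
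$$\mathbb E[\Delta(w^{(t)})]\ge\tfrac12\Delta(w^{(0)}).$$

*(b) For every initialization and every $t$,*
$$\mathbb E\Big[(w^{(t)})^2+\frac1{nL^2}\sum_i(\alpha_i^{(t)})^2\Big]\ \ge\ \frac16\Big(1-\frac8{\kappa^2}\Big)^t(w^{(0)})^2.$$

The quantity in (b), multiplied by $\lambda$, is within a constant factor of the potential in Theorem 3 of Shalev-Shwartz (2016) at the step size $\lambda/(4L^2)$. So for $\kappa^2\ge n$, the contraction factor $1-1/(4\kappa^2)$ proved there is optimal up to the constant, even among adaptive rules.

### 2.4 Over-regularized SDCA is optimal

In expectation, each iteration moves $\alpha_i$ a fraction $\eta\mu$ of the way to $-\nabla\phi_i(w)$. With $\mu=\lambda$, the stored vectors adapt as slowly as $w$ converges. A larger $\mu$ lets them keep up with $w$, and it does not change the objective.

**Theorem 4.** *Let $F$ be $\lambda$-strongly convex, let each $f_i$ be $(L_i,\ell_i)$-smooth, and let $\bar L,\bar\ell$ be the averages of these parameters. Run Algorithm 1 with*
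$$\mu\ge\lambda,\qquad q_i=\frac{L_i+\bar L}{2n\bar L},\qquad \eta=\frac{2^{-11}}{n\mu+\bar L+\bar L\bar\ell/\mu}.$$
*Then for every $t$,*
$$\mathbb E[\Delta(w^{(t)})]\le\frac{13\bar L}{\lambda}\Big(1-\frac{\eta\lambda}{24}\Big)^tK_0,\qquad K_0=\Delta(w^{(0)})+\frac\eta n\sum_i\|\nabla\phi_i(w^{(0)})+\alpha_i^{(0)}\|^2.$$
*For $\mu=\max\{\lambda,\sqrt{\bar L\bar\ell/n}\}$, the resulting number of iterations is*
$$\tilde O\Big(n+\frac{\bar L+\sqrt{n\bar L\bar\ell}}{\lambda}\Big).$$

One pass over the data gives the initialization $\alpha_i^{(0)}=\nabla F(w^{(0)})-\nabla\phi_i(w^{(0)})$, for which $K_0\le2\Delta(w^{(0)})$. In the setting of Theorem 1, Algorithm 1 then reaches expected relative error $\epsilon$ with $O(\frac M\lambda\log\frac\kappa\epsilon)$ evaluations. Consequently, for $\epsilon\le\min\{1/\kappa,1/144\}$, the optimal budget of a non-accelerated SGD method is
$$\Theta\left(\frac{L+\sqrt{nL\ell}}{\lambda}\,\log\frac1\epsilon\right).$$
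In the remaining range $\lambda>M/(6n)$, the upper bound is $\tilde O(n)$.

## 3 Proofs

### 3.1 Proof of Theorem 1

Take the distribution of Theorem 2 with $D=N$. Add one coordinate, writing $w=(x,\xi)$, and let
$$f_i(w)=\tfrac12x^\top H_ix+\tfrac\lambda2\xi^2,\qquad w^{(0)}=\big(x_0,\sqrt{3\theta/\lambda}\big).$$
Since $\lambda\le\theta\le L$, each $f_i$ is $(L,\ell)$-smooth and $F$ is $\lambda$-strongly convex. Moreover, $w^*=0$ and $\Delta(w^{(0)})=3\theta$.

Define $p_0=1$ and $p_t(z)=\sum_{s<t}\omega_{t,s}(1-\eta_{t,s}z)p_s(z)$. Since $\nabla F$ is linear, (1) and (2) give by induction
$$\mathbb E[w^{(t)}\mid H]=p_t(\nabla^2F)\,w^{(0)}.$$
Write $p=p_N$, a polynomial of degree at most $N$. Each evaluation can be simulated with one product $H_ix$. We apply Theorem 2 to the $x$ part of $w^{(N)}$ and Jensen's inequality to the $\xi$ part. On average over $H$, this gives
$$\mathbb E[\Delta(w^{(N)})]\ \ge\ \frac\theta4e^{-16T/n}p(-\theta)^2+\frac{3\theta}2p(\lambda)^2.\tag{3}$$

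We next show that the two terms cannot both be small. Let $a=2\lambda/\theta$ and
$$\mathcal K=\{(y,z):\ y>0,\ z\ge y^{-a}\}.$$
This set is convex, contains $(1,1)$, and is closed under coordinatewise products. For $r\in[0,\frac12]$ we have $\log(1+r)\ge\frac34r$ and $\log(1-r)\ge-\frac32r$. Thus, for $0\le\eta\le3n/M=1/(2\theta)$,
$$\log(1-\eta\lambda)\ge-\tfrac32\eta\lambda\ge-a\log(1+\eta\theta),$$
which means that $(1+\eta\theta,1-\eta\lambda)\in\mathcal K$. By induction, $(p_t(-\theta),p_t(\lambda))\in\mathcal K$ for every $t$.

If $p(-\theta)\ge e^{8T/n}$, the first term of (3) is at least $\theta/4=\Delta(w^{(0)})/12$. Otherwise,
$$p(\lambda)^2\ge e^{-16aT/n}=e^{-192\lambda T/M},$$
and the second term is at least $\frac12e^{-192\lambda T/M}\Delta(w^{(0)})$. The claimed bound therefore holds on average over $H$, and so it holds for some $H$.

For a random plan, take $D$ to be the largest $N$, and take the block dimension $d$ in Section 3.2 large enough for all the budgets. One distribution over $H$ then serves every plan. Averaging over plans and applying Jensen's inequality to the exponential gives the claim. ∎

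### 3.2 Proof of Theorem 2

**The matrices.** Consider the tree whose nodes are the words over $\{1,\dots,n\}$ of length at most $D$. The root is the empty word $\varnothing$, and the children of $u$ are $u1,\dots,un$. A vector $x$ has a block $x_u\in\mathbb R^d$ at every node, where $d>2T$ will be chosen later.

For every node $v\neq\varnothing$, draw an independent, uniformly distributed orthogonal $d\times d$ matrix $O_v$. Define $S_i$ by
$$(S_ix)_{ui}=O_{ui}\,x_u\qquad(|u|<D),$$
with all other blocks equal to zero. Let $J_i$ be the projection onto the blocks whose word ends in $i$, and let $J_0$ be the projection onto the root block. Then $\|S_i\|\le1$, $J_iS_i=S_i$ and $\sum_{i=0}^nJ_i=I$. The ranges of the $S_i$ are mutually orthogonal, so $S=n^{-1/2}\sum_iS_i$ also has norm at most $1$.

Let $b=L/6$ and $\rho=\max\{n^{-1/2},\sqrt{\ell/L}\}\le1$. Then $\theta=b\rho/\sqrt n$ and $b/n\le\theta\le b$. Set
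$$H_i=bJ_i+\frac bnJ_0-b\rho\,(S_i+S_i^\top)+\Big(3\theta-\frac bn\Big)I.$$
Averaging gives
$$\bar H=3\theta I-\theta(S+S^\top),\tag{4}$$
so $\theta I\preceq\bar H\preceq5\theta I$. We also have $H_i\preceq(b+2b+3b)I=LI$. Finally,
$$x^\top H_ix\ \ge\ b\|J_ix\|^2-2b\rho\|J_ix\|\|x\|+2\theta\|x\|^2\ \ge\ (2\theta-b\rho^2)\|x\|^2.$$
The last coefficient equals $\theta$ if $\rho=n^{-1/2}$, and it is at least $-\ell/6$ otherwise.

Fix a unit vector $y_\varnothing\in\mathbb R^d$, and let $x_0$ equal $y_\varnothing$ at the root and zero elsewhere. By (4), $x_0^\top\bar Hx_0=3\theta$. This proves property 1.

**A test vector.** Define unit vectors recursively by $y_{ui}=O_{ui}y_u$. Let $Y_k$ have the block $n^{-k/2}y_u$ at each node $u$ of length $k$, and zero elsewhere. The vectors $Y_0=x_0,Y_1,\dots,Y_D$ are orthonormal. Direct substitution gives
$$S^\top Y_0=0,\qquad SY_k=Y_{k+1},\qquad S^\top Y_{k+1}=Y_k\qquad(k<D).$$
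Define shifted Chebyshev polynomials by $P_{-1}=0$, $P_0=1$ and
$$P_{k+1}(z)=(3-z/\theta)P_k(z)-P_{k-1}(z).$$
By (4), $P_k(\bar H)x_0=Y_k$ for $k\le D$. At $z=-\theta$ the recursion reads $P_{k+1}=4P_k-P_{k-1}$. The values $P_k(-\theta)$ are therefore increasing and lie in $[1,4^k]$.

Expand $p=\sum_{k\le D}c_kP_k$, so that $p(\bar H)x_0=\sum_kc_kY_k$. Let $Z=\sum_{k\le D}P_k(-\theta)Y_k$. This vector is a function of $H$, so unbiasedness gives
$$\mathbb E\langle X,Z\rangle=\sum_kc_kP_k(-\theta)=p(-\theta).\tag{5}$$
Here we assume $\mathbb E\|X\|^2<\infty$, as otherwise there is nothing to prove.

**The output correlates weakly with $Z$.** Let $a_u=X_u/\|X_u\|$, with $a_u=0$ if $X_u=0$. Then
$$|\langle X,Z\rangle|\le\sum_u\|X_u\|\,(4/\sqrt n)^{|u|}\,|\langle a_u,y_u\rangle|.$$
By (5) and the Cauchy–Schwarz inequality,
$$p(-\theta)^2\ \le\ \mathbb E\|X\|^2\cdot\mathbb E\sum_u\Big(\frac{16}n\Big)^{|u|}\langle a_u,y_u\rangle^2.\tag{6}$$

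We bound the last expectation for each fixed value of the algorithm's random seed. We may assume that exactly $T$ products are computed, with indices $i_1,\dots,i_T$. Let $\mathcal R_t$ be the set of nodes that occur as a subsequence, not necessarily contiguous, of $i_1\cdots i_t$.

At most $\binom Tk$ nodes of length $k$ belong to $\mathcal R_T$. Hence the nodes of $\mathcal R_T$ contribute at most
$$\sum_k\binom Tk\Big(\frac{16}n\Big)^k=\Big(1+\frac{16}n\Big)^T\le e^{16T/n}.$$
By Lemma 1 in Section 3.5, the other nodes contribute at most $\sum_{k\le D}16^k\delta_k$ in expectation. The numbers $\delta_k$ do not depend on the algorithm and tend to zero as $d\to\infty$. Choose $d$ so that this sum is at most $1$. Then (6) gives $p(-\theta)^2\le2e^{16T/n}\,\mathbb E\|X\|^2$. ∎

### 3.3 Proof of Theorem 3

Let $\sigma_i=(-1)^i$ and define
$$c=-\frac1{nL}\sum_i\sigma_i\alpha_i,\qquad z=w-c.$$
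Since $v_i=\sigma_iLw+\alpha_i$, we have $\frac1n\sum_iv_i=\lambda w$ and $\frac1n\sum_i\sigma_iv_i=Lz$.

Consider one iteration, conditioned on the past and on the chosen $\eta$ and $q$. Primes denote updated values, and $h=\eta\lambda$. If $i$ is drawn, then $c'-c=-\sigma_i(w'-w)/\kappa$. It follows that
$$\mathbb E[w'-w]=-hw,\qquad\mathbb E[c'-c]=hz.\tag{7}$$
For every $q$, the Cauchy–Schwarz inequality gives
$$\mathbb E(w'-w)^2=\frac{\eta^2}{n^2}\sum_i\frac{v_i^2}{q_i}\ \ge\ \eta^2\Big(\frac1n\sum_i|v_i|\Big)^2\ \ge\ h^2\kappa^2z^2.\tag{8}$$

**Part (a).** Let
$$\gamma_t=\frac{\kappa^2}{8(t+1)},\qquad U_t=\max\{0,\ (w^{(t)})^2-\gamma_t(c^{(t)})^2\}.$$
We claim that if $t+2\le\kappa^2/32$, then conditionally on the past,
$$\mathbb E[U_{t+1}]\ge(1-16/\kappa^2)\,U_t.\tag{9}$$
This is clear if $U_t=0$. If $U_t>0$, then $\gamma_t\ge4$ implies $|c|\le|w|/2$, and so $|z|\ge|w|/2>0$. Put $\gamma=\gamma_{t+1}\le\kappa^2/2$. By (7) and (8),
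$$\begin{aligned}
\mathbb E[U_{t+1}]&\ge\mathbb E[w'^2-\gamma c'^2]\\
&=w^2-\gamma c^2-2h(w^2+\gamma cz)+(1-\gamma/\kappa^2)\,\mathbb E(w'-w)^2\\
&\ge w^2-\gamma c^2-2h(w^2+\gamma cz)+\tfrac12h^2\kappa^2z^2\\
&\ge w^2-\gamma c^2-\frac2{\kappa^2}\Big(\frac{w^2}z+\gamma c\Big)^2\\
&\ge\Big(1-\frac{16}{\kappa^2}\Big)w^2-\gamma\Big(1+\frac{4\gamma}{\kappa^2}\Big)c^2.
\end{aligned}$$
The fourth line minimizes over $h$, and the fifth uses $|w^2/z|\le2|w|$. With $r=1/(t+2)\ge32/\kappa^2$, we have
$$\gamma\Big(1+\frac{4\gamma}{\kappa^2}\Big)=\gamma_t(1-r)\Big(1+\frac r2\Big)\le\gamma_t\Big(1-\frac r2\Big)\le\gamma_t\Big(1-\frac{16}{\kappa^2}\Big).$$
This proves (9). The initialization gives $c^{(0)}=0$. Therefore, for $t\le\kappa^2/32-1$,
$$\mathbb E(w^{(t)})^2\ge\mathbb E[U_t]\ge(1-16t/\kappa^2)(w^{(0)})^2\ge\tfrac12(w^{(0)})^2.$$

**Part (b).** Let $V=c^2+z^2$. The increments of $c$ and $z$ sum to $w'-w$, so their squares sum to at least $\frac12(w'-w)^2$. By (7) and (8),
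$$\mathbb E[V']-V\ \ge\ 2hcz-2hz(w+z)+\tfrac12h^2\kappa^2z^2=\big(\tfrac12h^2\kappa^2-4h\big)z^2\ \ge\ -\frac8{\kappa^2}V.$$
The claim follows by iterating this inequality and using
$$\tfrac12w^2\le V\le2w^2+3c^2\le3\Big(w^2+\frac1{nL^2}\sum_i\alpha_i^2\Big).\qquad∎$$

### 3.4 Proof of Theorem 4

We modify the potential of Shalev-Shwartz (2016) so that it compares the current state with recent iterates as well as with $w^*$. For a state $(w,\alpha)$ and a point $x$, let
$$A(x)=\frac1{n^2}\sum_i\frac{\|\alpha_i+\nabla\phi_i(x)\|^2}{q_i},\qquad\Psi(x)=\|w-x\|^2+\frac{8\eta}\mu A(x)+\frac{24}\mu\Delta(x).$$
Let $\tau=\eta\mu/8$. For the analysis we maintain a probability measure $\pi$, initially the point mass at $w^{(0)}$. Each iteration multiplies $\pi$ by $1-\tau$ and adds mass $\tau$ at the iterate $w$ from which the step is taken. The potential is
$$C=\|w-w^*\|^2+\int\Psi\,d\pi.$$

Condition on the past, and let primes denote values after one iteration. Write $R=A(w)$, so that $\mathbb E\|w'-w\|^2=\eta^2R$. For a fixed $x$, define
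$$B(x)=F(x)-F(w)-\nabla F(w)^\top(x-w)\ge0,\qquad G(x)=\frac1{n^2}\sum_i\frac{\|\nabla\phi_i(w)-\nabla\phi_i(x)\|^2}{q_i}.$$
Unbiasedness gives
$$\mathbb E\|w'-x\|^2=\|w-x\|^2+2\eta\big(\Delta(x)-\Delta(w)-B(x)\big)+\eta^2R.\tag{10}$$

If $i$ is drawn, then $\alpha_i'=(1-\beta_i)\alpha_i-\beta_i\nabla\phi_i(w)$, where $\beta_i=\eta\mu/q_i\le2n\eta\mu\le\frac12$. Apply the identity
$$\|(1-\beta)y+\beta z\|^2=(1-\beta)\|y\|^2+\beta\|z\|^2-\beta(1-\beta)\|y-z\|^2$$
with $y=\alpha_i+\nabla\phi_i(x)$ and $z=\nabla\phi_i(x)-\nabla\phi_i(w)$. Averaging over $i\sim q$ yields
$$\mathbb E[A'(x)]\le A(x)+\eta\mu\big(G(x)-\tfrac12R\big).\tag{11}$$

The choice of $\eta$ ensures that $128\eta\bar L\le2$ and $64\eta^2(2\bar L\bar\ell+\mu^2)\le\tau/2$. Lemma 2 in Section 3.5 therefore gives
$$8\eta^2G(x)\le2\eta B(x)+\tfrac\tau2\|w-x\|^2.$$
Combining this with (10), (11) and the equality $2\eta=\frac{2\tau}3\cdot\frac{24}\mu$, we get
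$$\mathbb E[\Psi'(x)]\le\big(1+\tfrac{2\tau}3\big)\Psi(x)-2\eta\Delta(w)-3\eta^2R.$$

The measure $\pi'$ does not depend on the drawn index, so we may integrate this inequality against it. Since $\tau\Psi(w)=\eta^2R+3\eta\Delta(w)$ and $1+\frac{2\tau}3\le\frac43$,
$$\mathbb E\int\Psi'\,d\pi'\le\big(1-\tfrac\tau3\big)\int\Psi\,d\pi+2\eta\Delta(w)-\eta^2R.$$
On the other hand, (10) at $x=w^*$ and strong convexity give
$$\mathbb E\|w'-w^*\|^2\le(1-\eta\lambda)\|w-w^*\|^2-2\eta\Delta(w)+\eta^2R.$$
Adding the last two inequalities and using $\mu\ge\lambda$ shows that $\mathbb E[C']\le(1-\eta\lambda/24)\,C$.

Finally, $\|w^{(0)}-w^*\|^2\le2\Delta(w^{(0)})/\lambda$ and $nq_i\ge\frac12$, so the initial potential is at most $26K_0/\lambda$. Since $F$ is $\bar L$-smooth, $\Delta(w)\le\frac{\bar L}2C$, and the theorem follows. ∎

### 3.5 Technical Lemmas

The first lemma says that the algorithm cannot locate $y_v$ until it has queried the letters of $v$ in order.

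**Lemma 1.** *In the setting of Section 3.2, consider a deterministic algorithm. Let $m=d-2T$, $\delta_0=0$ and $\delta_k=T\delta_{k-1}+(T+1)/m$. For every node $v$ and every vector $a$ with $\|a\|\le1$ that is a function of the $T$ answers,*
$$\mathbb E\big[\mathbf 1\{v\notin\mathcal R_T\}\langle a,y_v\rangle^2\big]\le\delta_{|v|}.$$

**Proof.** A product $H_ix$ is determined by the *forward probes* $O_{ui}x_u$ and the *backward probes* $O_{ui}^\top x_{ui}$, for $|u|<D$. We reveal these one at a time, with the forward probes of each product first. Let $\mathcal F_t$ be generated by the probes of the first $t$ products.

At any stage, let $Q_v$ be the span of the forward inputs and backward outputs of $O_v$ so far. The restriction of $O_v$ to $Q_v$ is known, and $\dim Q_v^\perp\ge m$. We use the following fact.

> $(*)$ Given the probes so far, the matrices $O_v$ are independent, and each $O_v$ restricts to a uniformly random isometry from $Q_v^\perp$ onto $(O_vQ_v)^\perp$.

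This follows by induction on the number of probes. The input of the next probe is determined by the earlier answers, and its answer constrains only one matrix. A uniform isometry, conditioned on the image or preimage of one vector, is uniform between the orthogonal complements.

We prove by induction on $k=|v|$ that for all $t\le T$ and all $\mathcal F_t$-measurable $a$ with $\|a\|\le1$,
$$\mathbb E\big[\mathbf 1\{v\notin\mathcal R_t\}\langle a,y_v\rangle^2\big]\le\delta_k.$$
The root always belongs to $\mathcal R_t$, which settles $k=0$.

Let $v=ui$, and let $\Pi$ be the projection onto $Q_v$ after $t$ products. The vector $y_u$ is a function of matrices other than $O_v$. By $(*)$, given $\mathcal F_t$ and $y_u$, the vector $O_v(I-\Pi)y_u$ is uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $m$. Since $y_v=O_v\Pi y_u+O_v(I-\Pi)y_u$,
$$\mathbb E\big[\langle a,y_v\rangle^2\mid\mathcal F_t,y_u\big]\le\|\Pi y_u\|^2+\frac1m.\tag{12}$$

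Build an orthonormal basis of $Q_v$ by Gram–Schmidt, in the order of the probes. Product $s$ adds at most one vector $e_s$ from a forward probe and one vector $\tilde e_s$ from a backward probe. We set a vector to zero if it is not added. In particular, both vanish unless $i_s=i$.

If $v\notin\mathcal R_t$, $s\le t$ and $i_s=i$, then $u\notin\mathcal R_{s-1}$. Therefore
$$\mathbf 1\{v\notin\mathcal R_t\}\|\Pi y_u\|^2\le\sum_{s\le t}\Big(\mathbf 1\{u\notin\mathcal R_{s-1}\}\langle e_s,y_u\rangle^2+\langle\tilde e_s,y_u\rangle^2\Big).$$
The vector $e_s$ is $\mathcal F_{s-1}$-measurable, so by induction the first term has expectation at most $\delta_{k-1}$. By $(*)$, given the preceding probes and $y_u$, the vector $\tilde e_s$ is either zero or uniform on the unit sphere of the current $Q_v^\perp$. So the second term has expectation at most $1/m$. Together with (12), this gives the bound $T(\delta_{k-1}+1/m)+1/m=\delta_k$. ∎

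**Lemma 2.** *In the setting of Section 3.4,*
$$G(x)\le16\bar L\,B(x)+8(2\bar L\bar\ell+\mu^2)\|w-x\|^2.$$

**Proof.** The function $\psi_i=f_i+\frac{\ell_i}2\|\cdot\|^2$ is convex and $2L_i$-smooth. Let
$$B_i=\psi_i(x)-\psi_i(w)-\nabla\psi_i(w)^\top(x-w)\ge0.$$
The standard inequality for smooth convex functions (Shalev-Shwartz, 2016, Lemma 3) gives $\|\nabla\psi_i(w)-\nabla\psi_i(x)\|^2\le4L_iB_i$. Since $\phi_i=\psi_i-\frac{\ell_i+\mu}2\|\cdot\|^2$ and $\ell_i\le L_i$,
$$\|\nabla\phi_i(w)-\nabla\phi_i(x)\|^2\le8L_iB_i+4(L_i\ell_i+\mu^2)\|w-x\|^2.$$
Divide by $n^2q_i$ and sum over $i$. The claim follows from $L_i/(nq_i)\le2\bar L$, $1/(nq_i)\le2$ and $\frac1n\sum_iB_i=B(x)+\frac{\bar\ell}2\|w-x\|^2$. ∎

## 4 Summary

On ill-conditioned problems, non-convexity of the individual losses raises the cost of non-accelerated SGD from order $\kappa$ to order $\sqrt n\,\kappa$, and no unbiased gradient estimate avoids this. The larger cost $\kappa^2$ is real for dual-free SDCA with $\mu=\lambda$, and over-regularization removes the excess.

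Our lower bounds concern the expected error, and we make no claim about guarantees that hold only with high probability. Theorem 1 also requires the step sizes and the budget to be fixed independently of the evaluations. We treat adaptive step sizes only for SDCA, in Theorem 3.
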